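# Exact Positive Edge: A Deterministic Pricing Criterion for the Identification of Compatible Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

The positive edge rule of Raymond, Soumis, Metrane, and Desrosiers recognizes compatible variables, whose simplex pivots are non-degenerate, from one scalar product with a random vector. Its error bounds are $2^{-30}$ in single precision and $2^{-62}$ in double precision. We reduce the error to zero and remove the randomness, while keeping, in exact arithmetic, the worst-case order of complexity of a reduced cost computation.

Assume that the constraint matrix is integral, with $m$ rows and columns of Euclidean norm at most $R$, and that the exact inverse of a basis with $k$ degenerate variables is available. We construct an integer vector $w$ such that any integer column $a$ of norm at most $R$ is compatible if and only if $w^\top a=0$. The norm of $w$ is less than $2\cdot3^kR^{m-1}$, and the exponent $m-1$ is optimal. The construction takes $\tilde O(km^2\log R)$ bit operations, which is nearly linear in the worst-case size of the $k$ rows of the inverse that it reads. Multipliers chosen independently of the basis can require on the order of $m$ times more bits.

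For columns of bounded $\ell_1$-norm, a further polynomial-time step shortens the entries of $w$ to $O(\log m+\log\log R)$ bits, still without error.

**Key Words:** linear programming, primal simplex, degeneracy, derandomization, exact arithmetic.

## 1 Introduction

We study the linear program (LP)

$$\text{minimize } c^\top x\quad\text{subject to: } Ax=b,\ x\ge0, \tag{1}$$

where $A$ is an $m\times n$ matrix of rank $m\ge2$. Our concern is a basic feasible solution with only $p<m$ positive variables. A variable is *compatible* if its column is spanned by the columns of these $p$ variables. Such a variable enters the basis with a positive step, unless it reveals an unbounded ray. Compatible variables are the basis of the reduced problem of Pan (1998) and of the Improved Primal Simplex of Elhallaoui et al. (2011). To recognize one directly, $k=m-p$ entries of its updated column must be computed.

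Raymond et al. (2010) replace these $k$ scalar products by a single one. Their *positive edge* rule draws a random vector $v$, forms the corresponding combination $w$ of $k$ rows of the inverse basis, and accepts column $A_j$ when $w^\top A_j=0$. Their main result bounds by $2^{-30}$, or $2^{-62}$ in double precision, the probability that $v$ is orthogonal to the relevant part of an incompatible updated column. Towhidi, Desrosiers, and Soumis (2014) implement the rule within CLP, Omer, Towhidi, and Soumis (2014) adapt it to the dual simplex, and Gauthier, Desrosiers, and Lübbecke (2016) survey the subject. To our knowledge, all these versions are randomized.

The rule is an instance of the matrix product test of Freivalds (1979), so repetition lowers its error as much as desired. Removing the error is another matter. Suppose that the columns are integral with norm at most $R$. The geometric multipliers $v=(1,\alpha,\alpha^2,\dots)$ of Korec and Wiedermann (2014), with $\alpha$ large enough, give a test without error. They have on the order of $km\log R$ bits, however, so one scalar product costs as much as the $k$ products it replaces. The classical aggregation of Diophantine equations (Bradley, 1971; Kannan, 1983) rests on the same kind of weights. The Las Vegas algorithm of Storjohann (2009) can certify that given columns are compatible, but it uses randomness and does not produce a pricing vector.

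The geometry of numbers gives shorter vectors. The rounding method of Frank and Tardos (1987) yields an error-free $w$ with $O(m^3+m^2\log R)$ bits per entry. One can also aggregate a reduced basis (Lenstra, Lenstra, and Lovász, 1982) of the lattice of integer vectors orthogonal to the $p$ positive columns. This yields $O(k^2+m\log R)$ bits, at the price of a lattice reduction. With the basis of Bombieri and Vaaler (1983), the same argument shows that a vector with $O(m\log R)$ bits exists, but it gives no efficient construction.

In this paper, we construct such a vector deterministically, without lattice reduction, and with the optimal exponent. From the exact inverse of the basis, we obtain in $\tilde O(km^2\log R)$ bit operations an integer vector $w$ with

$$\|w\|<2\cdot3^kR^{m-1}$$

that classifies correctly *every* integer column of norm at most $R$. This includes columns not yet generated and columns chosen with knowledge of $w$. Computing $w$ and testing a column have the same worst-case bit complexity, up to logarithmic factors, as computing the exact dual vector and a reduced cost.

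This result is stated in exact arithmetic. We do not obtain an error-free deterministic classification of dense columns in $O(mn)$ machine operations overall. That would derandomize Freivalds' test, a long-standing problem (Bennett et al., 2024); see also Chen (2026) for a lower bound over the reals. No computational experiments are reported.

Section 2 collects the properties of the compatibility matrix. The criterion and its construction appear in Section 3. Section 4 proves that it never errs, and Section 5 bounds its cost. Lower bounds are given in Section 6 and versions with short words in Section 7. Section 8 concludes.

**Notation.** The Euclidean norm is $\|\cdot\|$, the unit vectors are $e_i$, and logarithms are in base 2. For a matrix $X$ with independent rows, $\operatorname{vol}(X)=\sqrt{\det XX^\top}$. The symbol $\tilde O$ hides factors polylogarithmic in $m\log R$. An *operation* is an addition, multiplication, division with remainder, integer square root, or extended gcd. On $N$-bit integers, it takes $N(\log N)^{O(1)}$ bit operations (von zur Gathen and Gerhard, 2013).

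## 2 The Compatibility Matrix

Throughout, $A$ is integral and its columns have norm at most $R$, where $R\ge2$ is an integer. Rational data can be brought to this form by scaling the rows.

Let $A_{\rm B}$ be a feasible basis, $Q=A_{\rm B}^{-1}$, $\bar b=Qb$, and $\Delta=|\det A_{\rm B}|$. Let ${\rm P}=\{i\mid\bar b_i>0\}$ and ${\rm Z}=\{i\mid\bar b_i=0\}$, with $|{\rm P}|=p$ and $|{\rm Z}|=k\ge1$. The rows of $Q$ indexed by Z form the *compatibility matrix* $Q^{\rm Z}$, and we denote them by $q_1^\top,\dots,q_k^\top$. Our input consists of $R$, $\Delta$, and the integer matrix $\Delta Q^{\rm Z}$, which integer pivoting (Edmonds, 1967) keeps available.

**Definition 1** *A column $a$ is* compatible *if $Q^{\rm Z}a=0$, that is, if it is spanned by the columns of $A_{\rm B}$ indexed by* P.

For a compatible column, the ratio test involves only rows with $\bar b_i>0$, so the step is positive.

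**Lemma 1**

*(a) For all $x\in\mathbb R^k$ and all $i$, $|x_i|\le R\,\|x^\top Q^{\rm Z}\|$.*

*(b) $\operatorname{vol}(Q^{\rm Z})\le R^p/\Delta$.*

*(c) $\Delta\le R^m$, and $\|\Delta q_i\|\le R^{m-1}$ for all $i$.*

**Proof.** The product of $x^\top Q^{\rm Z}$ with the basic column associated with $q_i$ equals $x_i$, which gives (a). Let $\Gamma=A_{\rm B}^\top A_{\rm B}$, so that $\Gamma^{-1}=QQ^\top$. Jacobi's identity for complementary minors and Hadamard's inequality give

$$\operatorname{vol}(Q^{\rm Z})^2=\det(\Gamma^{-1})_{\rm ZZ}=\frac{\det\Gamma_{\rm PP}}{\det\Gamma}\le\frac{R^{2p}}{\Delta^2}.$$

This proves (b). The same computation for a single row, and Hadamard's inequality for $A_{\rm B}$, give (c). □

## 3 The Exact Positive Edge Criterion

### 3.1 Compatibility as a Single Integer Equation

The bounds of Raymond et al. (2010) concern the product of $v$ with the updated column $Q^{\rm Z}A_j$. The rule itself first rounds $w^\top=v^\top Q^{\rm Z}$ and then multiplies by $A_j$. The two computations can behave very differently. Take

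$$A_{\rm B}=\begin{bmatrix}1&0&0\\0&1&-1\\0&0&1\end{bmatrix},\qquad b=e_1,\qquad a=(0,-1,1)^\top.$$

Then $Q^{\rm Z}a=(0,1)^\top$ and $w=(0,v_1,v_1+v_2)^\top$. In single precision with rounding to nearest, $v_1+v_2$ is rounded to $v_1$ whenever the exponent of $v_1$ exceeds that of $v_2$ by at least 26. Their distribution draws each exponent uniformly from 128 consecutive values. The incompatible column $a$ is thus accepted with probability at least $5253/16384>0.32$. We therefore ask for a guarantee on the product that is actually evaluated.

**Definition 2** *A vector $w\in\mathbb Z^m$ is* exact *if, for every $a\in\mathbb Z^m$ with $\|a\|\le R$,*

$$w^\top a=0\iff Q^{\rm Z}a=0.$$

### 3.2 Construction of the Pricing Vector

We look for weights such that the first non-zero term of $\sum_t v_tq_t^\top a$ decides the sign of the sum. A single row may have an enormous denominator or an enormous norm, and allowing for this in every row leads to $km\log R$ bits. But row $t$ is decisive only for columns annihilated by rows $1,\dots,t-1$. On these columns it has a smaller denominator $d_t$ and a smaller norm, approximately $\|u_t\|$. We shall see that the *product* of all the numbers $d_t\|u_t\|$ is at most $2R^p$.

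Algorithm 3.1 finds these numbers by two simultaneous eliminations, one modulo 1 and one in fixed-point arithmetic. Both have known antecedents. The first computes the diagonal of a Hermite form with decreasing moduli, in the spirit of Domich, Kannan, and Trotter (1987) and of the outer product adjoint formula of Storjohann (2015). The second is the modified Gram–Schmidt process (Björck, 1967). The final rounding is of the nearest plane type (Babai, 1986). We couple the two eliminations by selecting the row with the largest product of denominator and norm. This choice makes the total cost nearly linear.

Set $\delta=1/(8m^2)$ and let $\gamma$ be the largest power of two not exceeding $\delta/(m^3R)$. The operator trunc rounds every coordinate toward zero to a multiple of $\gamma$. It moves a vector by at most $\delta/(m^2R)$ and does not increase its norm. Residues modulo 1 are represented in $[0,1)$. When two rows are exchanged, all their stored data are exchanged with them.

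**Algorithm 3.1 Exact Positive Edge**

**Step 0.** For $l=1,\dots,k$, set $r_l=\operatorname{trunc}(q_l)$, and let the *list* $(\rho_{lj})_j$ consist of the $m$ entries of $q_l$ modulo 1. Then execute Steps 1 to 3 for $t=1,\dots,k$.

**Step 1.** For $l\ge t$, let $D_l$ be the least common denominator of list $l$. Move to position $t$ a row $l\ge t$ that maximizes $D_l\|r_l\|$. Set

$$d_t=D_t,\qquad u_t=r_t,\qquad h_t=\lceil\eta_t\rceil,\quad\text{where }\ \eta_t=\frac{R\,d_t\|u_t\|}{1-\delta}.$$

**Step 2.** Write $\rho_{tj}=f_j/d_t$, and find integers $0\le\alpha_j<d_t$ with $\sum_j\alpha_jf_j\equiv1\pmod{d_t}$. For each $l>t$, working modulo 1, set $\varphi_{lt}=\sum_j\alpha_j\rho_{lj}$, replace every $\rho_{lj}$ by $\rho_{lj}-f_j\varphi_{lt}$, and append $d_t\varphi_{lt}$ to list $l$.

**Step 3.** For each $l>t$, set $\mu_{lt}=r_l^\top u_t/\|u_t\|^2$ and replace $r_l$ by $\operatorname{trunc}(r_l-\mu_{lt}u_t)$.

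**Step 4.** Let $H_t=\prod_{l>t}(h_l+1)$ for $0\le t\le k$. For $t=k,\dots,1$, let $v_t$ be the number such that

$$\frac{v_t}{d_t}+\sum_{l>t}v_l\varphi_{lt}\in\mathbb Z\qquad\text{and}\qquad H_t-1<\frac1{d_t}\Big(v_t+\sum_{l>t}v_l\mu_{lt}\Big)\le H_t. \tag{2}$$

**Step 5.** Return $w=\sum_tv_tq_t$.

The integers $\alpha_j$ exist because $d_t$ is the *least* common denominator, so that $d_t$ and the $f_j$ have gcd 1. Conditions (2) determine $v_t$ uniquely: the first fixes $v_t/d_t$ modulo 1, and the second confines it to a half-open interval of length 1.

For example, take $R=3$, the positive column $(2,1,1)^\top$, and the degenerate columns $e_2,e_3$. Then $q_1=(-\frac12,1,0)^\top$ and $q_2=(-\frac12,0,1)^\top$. The algorithm finds $d_1=2$, $\varphi_{21}=\frac12$, $\mu_{21}=\frac15$, $d_2=1$, and $h_2=4$. Hence $v=(9,1)^\top$ and $w=(-5,9,1)^\top$.

## 4 Reliability of the Exact Criterion

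From now on, the rows are numbered in the order of their selection. We analyze the two eliminations separately and then combine them. Define the lattices

$$M_0=\mathbb Z^m,\qquad M_t=\{a\in M_{t-1}\mid q_t^\top a\in\mathbb Z\}.$$

**Lemma 2**

*(a) For every $a\in M_{t-1}$, $d_tq_t^\top a$ is an integer.*

*(b) There is a vector $g_t\in M_{t-1}$ such that $M_{t-1}=M_t+\mathbb Zg_t$ and, modulo 1, $q_t^\top g_t\equiv1/d_t$ and $q_l^\top g_t\equiv\varphi_{lt}$ for all $l>t$.*

*(c) $\prod_td_t\le\Delta$.*

**Proof.** We prove by induction that, at the start of iteration $t$, the lattice $M_{t-1}$ has generators $y_j$ with $\rho_{lj}\equiv q_l^\top y_j\pmod1$ for all $l\ge t$. For $t=1$, take the unit vectors.

Assume the claim for $t$. It gives (a) at once. The vector $g_t=\sum_j\alpha_jy_j$ satisfies the congruences in (b). Hence the homomorphism $a\mapsto q_t^\top a \bmod 1$ maps $M_{t-1}$ onto the cyclic group of order $d_t$, and the image of $g_t$ generates this group. The kernel is $M_t$. This proves (b) and shows that $M_t$ has index $d_t$ in $M_{t-1}$.

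The vectors $y_j-f_jg_t$ and $d_tg_t$ belong to $M_t$. Conversely, if $a=\sum_jx_jy_j\in M_t$ with integer $x_j$, then $d_t$ divides $\sum_jx_jf_j$, and

$$a=\sum_jx_j(y_j-f_jg_t)+\Big(\sum_jx_jf_j\Big)g_t.$$

These vectors therefore generate $M_t$. Step 2 computes their products with $q_l$ modulo 1, which completes the induction.

Finally, $M_k$ has index $\prod_td_t$ in $\mathbb Z^m$ and contains $A_{\rm B}\mathbb Z^m$, whose index is $\Delta$. This gives (c). □

Let $L$ be the unit lower triangular matrix with entries $\mu_{lt}$ below the diagonal. Let $U$ have rows $u_t^\top$, and let $\hat u_t^\top$ be the rows of $L^{-1}Q^{\rm Z}$. The vectors $\hat u_t$ are used only in the analysis.

**Lemma 3**

*(a) At the start of iteration $t$, $R\|r_l\|\ge1-\delta$ for all $l\ge t$. In particular, $u_t\ne0$ and $\eta_t\ge1$.*

*(b) $R\,d_t\|\hat u_t\|\le\eta_t$ for all $t$.*

*(c) $\prod_t\eta_t\le2R^m$.*

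**Proof.** A row is truncated at most $m$ times, so any sum $\xi_i$ of its truncation errors has norm at most $\delta/(mR)$. By Lemma 1(a), $\|x\|_1\le mR\|x^\top Q^{\rm Z}\|$. Hence, for every $x$,

$$\Big\|\sum_ix_i\xi_i\Big\|\le\frac{\delta}{mR}\|x\|_1\le\delta\,\|x^\top Q^{\rm Z}\|. \tag{3}$$

(a) At the start of iteration $t$, we have $r_l=q_l+\xi_l-\sum_{i<t}\mu_{li}u_i$, where $\xi_l$ is the error accumulated so far. Each $u_i$ with $i<t$ satisfies the analogous identity. Substitution gives $r_l=\sum_ix_i(q_i+\xi_i)$ for a vector $x$ with $x_l=1$. By (3) and Lemma 1(a),

$$\|r_l\|\ge(1-\delta)\|x^\top Q^{\rm Z}\|\ge(1-\delta)/R.$$

(b) At termination, $Q^{\rm Z}+\Xi=LU$, where the rows of $\Xi$ are the final accumulated errors. Let $x^\top$ be row $t$ of $L^{-1}$. Then $u_t^\top=x^\top(Q^{\rm Z}+\Xi)$ and $\hat u_t^\top=x^\top Q^{\rm Z}$. Inequality (3) gives $\|u_t\|\ge(1-\delta)\|\hat u_t\|$, which is (b).

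(c) We first show that the vectors $u_t$ are nearly orthogonal. Fix $\tau<t$ and keep $x$ as in (b). For $l>\tau$, put

$$z_l=u_l+\sum_{\tau<i<l}\mu_{li}u_i.$$

Let $r$ be the value of $r_l$ at the start of iteration $\tau$. Then $z_l$ equals $r-\mu_{l\tau}u_\tau$ plus the truncation errors of iterations $\tau,\dots,l-1$. The vector $r-\mu_{l\tau}u_\tau$ is orthogonal to $u_\tau$, so

$$|z_l^\top u_\tau|\le\frac\delta{mR}\|u_\tau\|.$$

Since $x^\top L=e_t^\top$ and $L$ is lower triangular,

$$\sum_{l>\tau}x_lz_l=\sum_{i>\tau}\Big(\sum_{l\ge i}x_lL_{li}\Big)u_i=u_t.$$

Therefore

$$|u_t^\top u_\tau|\le\frac\delta{mR}\|x\|_1\|u_\tau\|\le\delta\|\hat u_t\|\|u_\tau\|\le2\delta\|u_t\|\|u_\tau\|.$$

By Gershgorin's theorem, the Gram matrix of the vectors $u_t/\|u_t\|$ has all its eigenvalues at least $1-2k\delta$. Its determinant is thus at least $1-2k^2\delta\ge3/4$, and $\prod_t\|u_t\|\le\frac2{\sqrt3}\operatorname{vol}(U)$.

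Next, (3) implies that $(Q^{\rm Z}+\Xi)(Q^{\rm Z}+\Xi)^\top\preceq(1+\delta)^2Q^{\rm Z}(Q^{\rm Z})^\top$. As $\det L=1$,

$$\operatorname{vol}(U)=\operatorname{vol}(Q^{\rm Z}+\Xi)\le(1+\delta)^k\operatorname{vol}(Q^{\rm Z}).$$

Also, $\big(\frac{1+\delta}{1-\delta}\big)^k\le(1-\delta)^{-2k}\le(1-2k\delta)^{-1}\le\frac43$. Lemmas 1(b) and 2(c) now give

$$\prod_t\eta_t\le R^k\cdot\Delta\cdot\frac2{\sqrt3}\cdot\frac43\cdot\frac{R^p}\Delta<2R^m.\qquad\square$$

**Lemma 4** *The vectors $v$ and $w$ are integral.*

**Proof.** Put $w^{(t)}=\sum_{l\ge t}v_lq_l$. We show by downward induction that $v_t,\dots,v_k$ are integers and that $w^{(t)}$ has an integer product with every vector of $M_{t-1}$. This is trivial for $w^{(k+1)}=0$.

Assume it for $t+1$. Since $d_tg_t\in M_t$, the number $d_tg_t^\top w^{(t+1)}$ is an integer. By Lemma 2(b), so is $d_t\sum_{l>t}v_l\varphi_{lt}$. The first condition in (2) then shows that $v_t\in\mathbb Z$.

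It follows that $w^{(t)}=v_tq_t+w^{(t+1)}$ has integer products with the vectors of $M_t$. Moreover,

$$g_t^\top w^{(t)}\equiv\frac{v_t}{d_t}+\sum_{l>t}v_l\varphi_{lt}\equiv0\pmod1.$$

As $M_{t-1}=M_t+\mathbb Zg_t$, the induction is complete. The case $t=1$ says that $w\in\mathbb Z^m$. □

We can now prove the main result.

**Proposition 1** *Let $A_{\rm B}$ be an integral basis with columns of norm at most $R$ and with $k\ge1$ degenerate variables. Algorithm 3.1 returns an exact vector $w$ with*

$$\|w\|<2\cdot3^kR^{m-1}.$$

*Moreover, if $a\in\mathbb Z^m$ is incompatible and $\|a\|\le R$, then $w^\top a$ has the sign of the first non-zero number among $q_1^\top a,\dots,q_k^\top a$.*

**Proof.** The vector $w$ is integral by Lemma 4. It is a combination of the rows of $Q^{\rm Z}$, so it is orthogonal to every compatible column.

Put $\lambda_t=(v_t+\sum_{l>t}v_l\mu_{lt})/d_t$. By (2), $0\le H_t-1<\lambda_t\le H_t$. From $w^\top=(v^\top L)(L^{-1}Q^{\rm Z})$ we get

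$$w=\sum_t\lambda_td_t\hat u_t. \tag{4}$$

Since $H_{l-1}-H_l=h_lH_l$ and $H_k=1$, Lemma 3(b) gives, for $0\le t\le k$,

$$R\sum_{l>t}\lambda_ld_l\|\hat u_l\|\le\sum_{l>t}H_lh_l=H_t-1. \tag{5}$$

Let $a\in\mathbb Z^m$ be incompatible with $\|a\|\le R$, and let $t$ be the first index with $q_t^\top a\ne0$. As $L^{-1}$ is unit lower triangular, $\hat u_l^\top a=0$ for $l<t$ and $\hat u_t^\top a=q_t^\top a$. Also $a\in M_{t-1}$, so $d_tq_t^\top a$ is a non-zero integer by Lemma 2(a).

Multiply (4) by $a$. The terms before $t$ vanish. Term $t$ has the sign of $q_t^\top a$ and absolute value at least $\lambda_t>H_t-1$. By (5), the later terms contribute at most $H_t-1$ in absolute value. Hence $w^\top a$ is non-zero and has the stated sign.

Finally, $h_t+1<\eta_t+2\le3\eta_t$ by Lemma 3(a). Inequality (5) with $t=0$ and Lemma 3(c) yield

$$R\|w\|<H_0\le3^k\prod_t\eta_t\le2\cdot3^kR^m.\qquad\square$$

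The sign carries additional information. If $w^\top A_j>0$, the updated column has a positive entry in a row of Z, so a pivot on $x_j$ from the current basis is certainly degenerate. If $w^\top A_j<0$, the column is incompatible, and the test does not say whether its pivot is degenerate.

## 5 Computational Complexity of the Exact Criterion

**Proposition 2** *Given $R$, $\Delta$, and $\Delta Q^{\rm Z}$, Algorithm 3.1 runs in $\tilde O(km^2\log R)$ bit operations. A column of norm at most $R$ with $s$ non-zero entries is then classified in $\tilde O(sm\log R)$ bit operations.*

**Proof.** By Lemma 1(c), Step 0 takes $O(km)$ operations on $O(m\log R)$-bit integers. This includes writing each list over its least common denominator.

Consider iteration $t$. The selection rule gives $RD_l\|r_l\|/(1-\delta)\le\eta_t$ for every $l\ge t$. Lemma 3(a) and $D_l\ge1$ then imply

$$D_l\le\eta_t\qquad\text{and}\qquad\|r_l\|\le\eta_t.$$

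Thus the numerators and denominators of all remaining lists, and the entries of all integer vectors $r_l/\gamma$, have $O(\log(mR\eta_t))$ bits.

Each list has at most $2m$ entries. Step 1 is carried out with squared norms. The $\alpha_j$ are obtained from a chain of $O(m)$ extended gcds and one backward pass of multiplications modulo $d_t$. The updated list $l$ still has $D_l$ as a common denominator, and $O(m)$ gcds reduce it to lowest terms for the next iteration. Step 3 takes $O(m)$ operations per row. Iteration $t$ therefore takes $O(km)$ operations on integers of $O(\log(mR\eta_t))$ bits. By Lemma 3(c),

$$\sum_t\log(mR\eta_t)\le k\log(mR)+\log(2R^m)=O(m\log(mR)).$$

All the iterations together cost $\tilde O(km^2\log R)$ bit operations.

In Step 4, $H_t\le2\cdot3^kR^m$, and $|v_t|\le R\|w\|$ by Lemma 1(a). All the $\varphi_{lt}$ have $\Delta$ as a common denominator. For fixed $t$, the $\mu_{lt}$ have the common denominator $\|u_t/\gamma\|^2$. Steps 4 and 5 thus take $O(km)$ operations on $O(m\log R)$-bit integers.

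Finally, $w^\top a$ requires $s$ multiplications and additions of $O(m\log R)$-bit integers. □

Compare this with exact pricing, for integer costs of $O(\log R)$ bits. The scaled dual vector $\Delta\pi^\top=c_{\rm B}^\top(\Delta Q)$ has entries of $O(m\log R)$ bits. It is obtained from $\Delta Q$ in $\tilde O(m^3\log R)$ bit operations, and a reduced cost then takes $\tilde O(sm\log R)$. Proposition 2 stays within both bounds. The direct evaluation of $Q^{\rm Z}a$ and the test with geometric multipliers each take $\tilde O(ksm\log R)$ bit operations per column. These are worst-case bounds: on a particular basis, $\pi$ may be much shorter than $w$.

Exactness depends only on the span of the positive columns. The same vector $w$ therefore remains exact through all degenerate pivots, and through all compatible pivots that leave $p$ unchanged.

## 6 Lower Bounds

We show that the exponent in Proposition 1 cannot be lowered, that the multipliers must depend on the basis, and that no other representation saves more than a constant factor in memory in the worst case. In each example, the right-hand side $b$ is the sum of the first $p$ basic columns. We write $G=\lfloor R/\sqrt m\rfloor$.

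**Proposition 3** *Let $R\ge4$ and $0\le p<m$. There is an integral basis with columns of norm at most $R$ for which every exact vector satisfies*

$$\|w\|\ge\max\Big\{(R-1)^p,\ \frac{R^{m-1}}{2m^{m/2}}\Big\}.$$

**Proof.** Take the basic columns $(R-1)e_i-e_{i+1}$ for $i\le p$ and $e_i$ for $i>p$. A column $a$ is compatible if and only if

$$\sum_{i\le p+1}(R-1)^{i-1}a_i=0\qquad\text{and}\qquad a_i=0\ \text{ for } i>p+1.$$

An exact $w$ thus has $w_1\ne0$ and $w_{i+1}=(R-1)w_i$ for $i\le p$. This gives the first bound.

The difference of two distinct vectors of $\{0,\dots,G\}^m$ has norm at most $R$. It is incompatible, because $G\le R/\sqrt2<R-1$ and expansions in base $R-1$ are unique. Hence $w^\top a$ takes $(G+1)^m$ distinct integer values on this set. They lie in an interval of length $G\|w\|_1\le R\|w\|$. Therefore $2R\|w\|\ge R\|w\|+1\ge(R/\sqrt m)^m$. □

For every $m$ and $p$, the worst-case norm of a shortest exact vector is thus of order $R^{m-1}$ as $R$ grows. For $p\ge m/2$ and every $R\ge4$, its longest entry has $\Theta(m\log R)$ bits.

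**Proposition 4** *Let $1\le p<m$ and $G\ge2$. Suppose that a fixed $v\in\mathbb Z^k$ satisfies $v^\top Q^{\rm Z}a\ne0$ for every basis with parameters $m,p,R$ and every incompatible integer column $a$ of norm at most $R$. Then $\|v\|_1\ge G^{p(k-1)}$.*

**Proof.** Let $T$ be the $p\times p$ matrix with ones on the diagonal, $-G$ just below it, and zeros elsewhere. Let $C$ be any $k\times p$ integer matrix with entries of absolute value less than $G$. The basis

$$A_{\rm B}=\begin{bmatrix}T&0\\-C&I\end{bmatrix}$$

has squared column norms at most $1+G^2+k(G-1)^2\le mG^2\le R^2$. Its compatibility matrix is $[\,CT^{-1}\ \ I\,]$, so

$$Q^{\rm Z}e_1=C\,(1,G,\dots,G^{p-1})^\top.$$

As $C$ varies, this vector ranges over all $y\in\mathbb Z^k$ with $\|y\|_\infty<G^p$. The map $y\mapsto v^\top y$ must therefore be injective on $\{0,\dots,G^p-1\}^k$. This gives $(G^p-1)\|v\|_1\ge G^{pk}-1$, and the bound follows. □

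For these bases, $v$ is a sub-vector of $w$. When $p=\lfloor m/2\rfloor$ and $R\ge m\ge4$, multipliers fixed in advance thus require entries of $\Omega(m^2\log R)$ bits, against $O(m\log R)$ for Algorithm 3.1.

The last bound applies to any test, linear or not. It uses the counting argument of Carter et al. (1978) for membership testers.

**Proposition 5** *Let $1\le p<m$ and $G\ge1$. Consider a method that summarizes any basis with parameters $m,p,R$ in $S$ bits, and then tests integer columns of norm at most $R$ from this summary. Both phases may use common random bits that are independent of the basis. If compatible columns are always accepted and each incompatible one is accepted with probability at most $\varepsilon$, then*

$$S\ge p\,\log\frac1{\varepsilon+(G+1)^{-k}}.$$

**Proof.** Let $N=(G+1)^k$. Draw $C$ uniformly from $\{0,\dots,G\}^{k\times p}$ and take the basis $\left[\begin{smallmatrix}I&0\\C&I\end{smallmatrix}\right]$. For $j\le p$ and $y\in\{0,\dots,G\}^k$, the column $(e_j,y)$ has norm at most $R$. It is compatible if and only if $y$ is column $j$ of $C$. Let $N_j$ be the number of vectors $y$ for which $(e_j,y)$ is accepted.

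Fix the random bits. A given summary determines $N_1,\dots,N_p$ and arises from at most $\prod_jN_j$ matrices $C$. Summing over the summaries gives $\mathbb E\prod_j(N/N_j)\le2^S$. This remains true after averaging over the random bits. On the other hand, $\mathbb E[N_j/N]\le\varepsilon+1/N$. Two applications of Jensen's inequality yield

$$S\ge\sum_j\mathbb E\log\frac N{N_j}\ge p\log\frac1{\varepsilon+1/N}.\qquad\square$$

For $\varepsilon=0$, $p=\lfloor m/2\rfloor$, and $R\ge m\ge4$, this gives $S=\Omega(m^2\log R)$. The vector $w$ attains this order.

## 7 Criteria with Short Words

Once an exact vector is known, standard hashing arguments shorten it. For columns of small $\ell_1$-norm, such as those of multicommodity flow problems, the error remains zero. The choice of the modulus follows Fredman, Komlós, and Szemerédi (1984).

**Proposition 6** *Fix an integer $s\ge1$. From the vector $w$ of Algorithm 3.1, one can compute deterministically, in $\tilde O(m^{s+1}\log R)$ bit operations, a modulus $\nu$ with*

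$$\log\nu\le(s+1)\log(2m+1)+\log\log R+2$$

*and the following property. An integer column with $\|a\|\le R$ and $\|a\|_1\le s$ is compatible if and only if $w^\top a\equiv0\pmod\nu$.*

**Proof.** There are at most $N=(2m+1)^s$ such columns. Let $X$ be the product of the non-zero values $|w^\top a|$ over these columns. Proposition 1 gives $\log X\le4Nm\log R$.

Let $\nu$ be the least positive integer that does not divide $X$. It divides none of the factors of $X$, so it has the stated property. The classical inequality $\operatorname{lcm}(1,\dots,\nu-1)\ge2^{\nu-2}$ gives $\nu\le\log X+2\le6Nm\log R$, which implies the bound on $\log\nu$.

A product tree computes $X$. A remainder tree then reduces $X$ modulo all the integers up to $\log X+2$. Both take time nearly linear in $Nm\log R$ (von zur Gathen and Gerhard, 2013). □

Only $\nu$ and $w\bmod\nu$ need to be stored. For fixed $s$, each entry occupies a constant number of words of $\log m+\log\log R$ bits.

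For arbitrary columns, we use multiply-shift hashing (Dietzfelbinger, 1996), whose near-linearity is applied in the same way by Viola (2015). Fix a word length $\beta$ and an integer $\kappa$ with $2^\kappa>R\|w\|$. Draw $\theta$ uniformly from $\{0,\dots,2^{\kappa+\beta}-1\}$. Let $\tilde w_i$ be an integer nearest to $\theta w_i/2^\kappa$, reduced modulo $2^\beta$. Accept $a$ if $\tilde w^\top a$ is congruent modulo $2^\beta$ to an integer of absolute value at most $\|a\|_1/2$.

**Proposition 7** *Let $a\in\mathbb Z^m$ with $\|a\|\le R$ be chosen independently of $\theta$. If $a$ is compatible, it is always accepted. Otherwise, it is accepted with probability at most $(2\|a\|_1+1)\,2^{-\beta}$.*

**Proof.** We have $\tilde w^\top a\equiv\theta w^\top a/2^\kappa+\xi\pmod{2^\beta}$ with $|\xi|\le\|a\|_1/2$. If $w^\top a=0$, then $\xi$ is an integer and $a$ is accepted.

Otherwise, $\lambda=2^{-\kappa}\gcd(w^\top a,2^{\kappa+\beta})\le1$. Modulo $2^\beta$, the number $\theta w^\top a/2^\kappa$ is uniform on the $2^\beta/\lambda$ multiples of $\lambda$. Acceptance requires it to lie within $\|a\|_1$ of zero modulo $2^\beta$. At most $2\|a\|_1/\lambda+1$ of the multiples do so. □

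This bound applies to the quantity actually computed, whatever the conditioning of the basis. With two 64-bit words per row and $\|a\|_1<2^{31}$, it is below $2^{-96}$.

Since $\|a\|_1\le R^2$ for integer columns, Propositions 1, 5, and 7 together determine the memory needed in the model of Proposition 5. For $p=\lfloor m/2\rfloor$, $R\ge m\ge4$, and $0\le\varepsilon\le1/R$, it is

$$\Theta\big(m\cdot\min\{\log(1/\varepsilon),\ m\log R\}\big)\ \text{ bits}.$$

## 8 Conclusion

For integer data and an exact inverse basis, the positive edge needs neither randomness nor an error probability. One integer vector of norm less than $2\cdot3^kR^{m-1}$ recognizes all compatible integer columns of norm at most $R$. The exponent $m-1$ is optimal, and the vector is computed in time nearly linear in the worst-case size of the compatibility matrix.

For dense columns, the entries of this vector are necessarily long in the worst case, as are those of the exact dual vector. For columns of bounded $\ell_1$-norm, words of logarithmic length suffice. It remains open whether the modulus of Proposition 6 can be found in polynomial time with an exponent independent of $s$. The practical value of the criterion in an exact simplex code also remains to be tested.
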